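# A SHORT CONVERGENCE PROOF FOR A DERIVATIVE-FREE BFGS METHOD FOR SYMMETRIC NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Zhou's convergence theorems [Pac. J. Optim., 9 (2013), pp. 373–389] for a derivative-free BFGS method for least squares problems with a symmetric Jacobian. For a nonterminating run, a subsequence of the gradients tends to zero if the level set is bounded and the Jacobian is Lipschitz continuous near it. If the iterates converge to a stationary point with positive definite Hessian, the second derivatives are Lipschitz continuous near that point, and the difference parameter decays fast enough, then the convergence is Q-superlinear. Our decay condition is weaker than the original one and is automatic for zero residual problems. The usual intermediate proof of linear convergence is not needed, because one Lyapunov function shows directly that only finitely many iterations are slow.

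**Key words:** *symmetric nonlinear least squares, BFGS method, Lyapunov function, global convergence, superlinear convergence*

**Mathematics Subject Classification:** *65K05, 90C30, 90C53*

## 1 Introduction

This paper simplifies the convergence theory of the derivative-free BFGS method of Zhou [11] for the problem

$$\min f(x)=\frac12\|F(x)\|^2,\quad x\in R^n. \tag{1.1}$$

Here $F:R^n\to R^n$ is continuously differentiable and its Jacobian $J(x)$ is symmetric, so that $\nabla f(x)=J(x)F(x)$. The residual at a solution need not vanish. The method grew out of the Gauss-Newton-based BFGS method of Li and Fukushima [7] for symmetric equations, and it uses their regularized update [8]. The main result of [11] is that it converges globally (Theorem 2.9 there) and superlinearly (Theorem 3.6 there).

The analysis in [11] follows the scheme of Byrd and Nocedal [1]. A counting theorem [1, Theorem 2.1] shows that a fixed fraction of the search directions are good. With a lower bound on the stepsize, this gives global convergence, then an R-linear rate, and hence summability of the errors. A second theorem [1, Theorem 3.2] converts summability into the Dennis-Moré condition and into bounds on the quasi-Newton matrices and their inverses. One then checks that unit steps are accepted and applies the Dennis-Moré characterization [2].

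Later analyses of BFGS, by Gao and Goldfarb [3], Rodomanov [9], and Jin, Jiang and Mokhtari [4], also establish a linear rate before a superlinear one. They concern convex functions and exact gradients. The last two give explicit complexity bounds, which we do not seek.

Our proof removes the linear convergence stage and uses none of the three theorems just cited. Let $\psi(B_k)$ be the trace-determinant potential of [1], let $x^*$ be the limit of the iterates, and consider

$$V_k=\psi(B_k)+3\|x_k-x^*\|\ge0 .$$

For large $k$, an iteration that reduces the error by a prescribed factor $\theta\le\frac12$ does not increase $V_k$, and every other iteration lowers $V_k$ by at least a fixed amount. So there are only finitely many iterations of the second kind. As $\theta$ is arbitrary, this is superlinear convergence. For global convergence we keep the contradiction argument of [8, 11], but shorten it so that neither counting nor a stepsize estimate is required.

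The identity for $\psi$ in Lemma 2.5 is due to Byrd and Nocedal [1]. We write it in the form given by Rodomanov [9, Lemma 2.1] and include its proof. Sums of a matrix error and an iterate error have served as Lyapunov functions for randomized BFGS [5], for greedy quasi-Newton methods [10], and for BFGS with optimal curvature pairs [6]. Those arguments either start close to the solution or obtain a contraction at every iteration from a gradient safeguard. What is new here, to our knowledge, is the two-case argument above, which needs no rate of convergence in advance.

Section 2 states the algorithm and proves global convergence. Section 3 proves superlinear convergence, and Section 4 concludes.

## 2 Algorithm and Global Convergence

We write $F_k=F(x_k)$, $J_k=J(x_k)$, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. Fix $\mu>0$ and positive numbers $\epsilon_k$ with $\sum_{k\ge0}\epsilon_k\le\epsilon<\infty$. In terms of the difference quotient

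$$Q(x,h,v)=\frac{F(x+hv)-F(x)}{h},$$

the vectors used in [11] are

$$g_k=Q(x_k,\epsilon_k,F_k), \tag{2.1}$$

$$z_k=Q(x_k,1,F_{k+1}-F_k)+Q(x_{k+1},\|s_k\|^2,F_{k+1})-Q(x_k,\|s_k\|^2,F_{k+1}), \tag{2.2}$$

$$y_k=z_k+\Big(\max\Big\{0,-\frac{z_k^Ts_k}{\|s_k\|^2}\Big\}+\mu\|g_k\|\Big)s_k. \tag{2.3}$$

**Algorithm 2.1** ([11, Algorithm 2.1]).

**Step 0.** Take $x_0\in R^n$, a symmetric positive definite $B_0$, $\sigma\in(0,\frac12)$ and $r\in(0,1)$. Put $k=0$.

**Step 1.** Put $d_k=-B_k^{-1}g_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ for which

$$f(x_k+\alpha d_k)-f_k\le\sigma\alpha g_k^Td_k+\epsilon_kf_k. \tag{2.4}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$ and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.5}$$

Increase $k$ by one and return to Step 1.

**Remark 2.2.** If $g_k=0$, then $s_k=0$ and the update is undefined. As in [11], the results concern infinite runs, so $g_k\ne0$ throughout. Then $f_k>0$, and (2.4) holds for all small $\alpha$ by continuity. Formula (2.3) gives

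$$y_k^Ts_k\ge\mu\|g_k\|\|s_k\|^2>0,\qquad \|y_k\|\le2\|z_k\|+\mu\|g_k\|\|s_k\|. \tag{2.6}$$

By induction every $B_k$ is positive definite. Indeed, the first two terms of (2.5) form a positive semidefinite matrix with kernel spanned by $s_k$, and the third term is positive semidefinite and positive on $s_k$. In particular, $g_k^Td_k<0$.

The hypothesis for global convergence is that of [11].

**Assumption 2.3.** The set $\Omega=\{x\mid f(x)\le\exp(\epsilon)f_0\}$ is bounded, and $J$ is Lipschitz continuous in a neighbourhood of $\Omega$.

Two elementary lemmas serve both this section and the next. The first compares the difference quotients with derivatives.

**Lemma 2.4.** *Suppose that $x_k$ lies in a compact set $K$ for all large $k$, and that $J$ is Lipschitz continuous in a neighbourhood of $K$. Then*

$$g_k=\nabla f(x_k)+O(\epsilon_kf_k),\qquad z_k=\nabla f(x_{k+1})-\nabla f(x_k)+O(\|s_k\|^2),\qquad z_k=O(\|s_k\|).$$

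*Proof.* We have $J(x+p)-J(x)=O(\|p\|)$ uniformly for $x\in K$ and $p$ in any bounded set. For small $p$ this is the Lipschitz condition. For the other $p$ it holds because $J$ is bounded on bounded sets. Hence, for $x\in K$, $h>0$ and bounded $hv$,

$$Q(x,h,v)=\int_0^1J(x+thv)v\,dt=J(x)v+O(h\|v\|^2).$$

The sequences $F_k$ and $s_k$ are bounded, and $F_{k+1}-F_k=O(\|s_k\|)$. So (2.1) gives the first claim, and (2.2) gives

$$z_k=J_k(F_{k+1}-F_k)+(J_{k+1}-J_k)F_{k+1}+O(\|s_k\|^2).$$

The first two terms are $O(\|s_k\|)$, and their sum is $J_{k+1}F_{k+1}-J_kF_k$. □

For the second lemma, fix a symmetric positive definite matrix $H$. For symmetric positive definite $B$, and for vectors with $v^Ts>0$, define

$$\psi(B)=\operatorname{tr}(H^{-1}B)-\ln\det(H^{-1}B),\qquad \Delta(s,v)=\frac{v^TH^{-1}v}{v^Ts}-1-\ln\frac{v^Ts}{s^THs}.$$

The number $\psi(B)$ is positive, being the sum of $\lambda-\ln\lambda$ over the eigenvalues $\lambda>0$ of $H^{-1}B$. Put

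$$a_k=\Delta(s_k,y_k),\qquad b_k=\Delta(s_k,B_ks_k)=\Delta(d_k,-g_k).$$

The last equality holds because $\Delta$ is unchanged when both arguments are multiplied by the same positive number.

**Lemma 2.5.** *We have $\Delta\ge0$ and*

$$\psi(B_{k+1})-\psi(B_k)=a_k-b_k. \tag{2.7}$$

*Moreover, along any sequence of pairs $(s,v)$ with $v^Ts>0$:*

(i) *$\Delta(s,v)$ is bounded if and only if $\|v\|\le C\|s\|$ and $v^Ts\ge c\|s\|^2$ for some constants $c,C>0$;*

(ii) *$\Delta(s,v)\to0$ if and only if $\|v-Hs\|/\|s\|\to0$, and in that case $\Delta(s,v)=O(\|v-Hs\|^2/\|s\|^2)$.*

*Proof.* Omit the index $k$ and write $B_+$ for $B_{k+1}$. By (2.5),

$$\operatorname{tr}(H^{-1}B_+)-\operatorname{tr}(H^{-1}B)=\frac{y^TH^{-1}y}{y^Ts}-\frac{(Bs)^TH^{-1}Bs}{s^TBs}.$$

Also $B^{-1}B_+=I+UW^T$ with $U=[-s,\ B^{-1}y]$ and $W=[Bs/(s^TBs),\ y/(y^Ts)]$. Hence

$$\frac{\det B_+}{\det B}=\det(I+W^TU)=\det\begin{pmatrix}0&y^Ts/(s^TBs)\\-1&1+y^TB^{-1}y/(y^Ts)\end{pmatrix}=\frac{y^Ts}{s^TBs}.$$

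These two formulas give (2.7).

For the remaining claims, replace $(s,v)$ by $(H^{1/2}s,H^{-1/2}v)$. This preserves $v^Ts$ and changes norms by bounded factors, so we may assume $H=I$. By scaling we may also assume $\|s\|=1$. Write $v=ts+w$ with $t=v^Ts>0$ and $w\perp s$. Then

$$\Delta(s,v)=(t-1-\ln t)+\frac{\|w\|^2}{t},\qquad\|v-s\|^2=(t-1)^2+\|w\|^2.$$

The function $t-1-\ln t$ is positive apart from a double zero at $t=1$, and it tends to infinity as $t\to0$ or $t\to\infty$. Thus $\Delta\ge0$, and $\Delta$ is bounded exactly when $t$, $1/t$ and $w$ are bounded, which is (i). Likewise $\Delta\to0$ exactly when $t\to1$ and $w\to0$, and then $\Delta=O((t-1)^2+\|w\|^2)$, which is (ii). □

We can now prove [11, Theorem 2.9].

**Theorem 2.6.** *Under Assumption 2.3, every infinite sequence $\{x_k\}$ produced by Algorithm 2.1 satisfies*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*Proof.* By (2.4), $f_{k+1}\le(1+\epsilon_k)f_k$. So all iterates lie in the compact set $\Omega$, and Lemma 2.4 applies. Summing (2.4) gives

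$$\sigma\sum_{k=0}^\infty\alpha_k|g_k^Td_k|\le f_0+\sum_{k=0}^\infty\epsilon_kf_k<\infty. \tag{2.8}$$

Suppose that the conclusion fails, and take $H=I$. By Lemma 2.4, $\|g_k\|$ is bounded and bounded away from zero, and $z_k=O(\|s_k\|)$. Then (2.6) and Lemma 2.5(i) give $a_k\le A$ for some constant $A$. Since $\psi>0$, (2.7) forces the set $T=\{k\mid b_k\le A+1\}$ to be infinite. By Lemma 2.5(i) again,

$$\|g_k\|\le C\|d_k\|,\qquad c\|d_k\|^2\le|g_k^Td_k|\le\|g_k\|\|d_k\|\qquad(k\in T).$$

Hence, along $T$, the vectors $d_k$ are bounded and $|g_k^Td_k|$ is bounded away from zero.

By (2.8), $\alpha_k\to0$ along $T$. For large $k\in T$ the trial step $\beta_k=\alpha_k/r$ was therefore rejected, so

$$\sigma g_k^Td_k<\frac{f(x_k+\beta_kd_k)-f_k}{\beta_k}=\nabla f(x_k)^Td_k+o(1)=g_k^Td_k+o(1).$$

The first equality uses the uniform continuity of $\nabla f$ on bounded sets, and the second uses Lemma 2.4. Thus $(1-\sigma)|g_k^Td_k|\to0$ along $T$, a contradiction. □

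## 3 Superlinear Convergence

In this section Assumption 2.3 is replaced by the following conditions.

**Assumption 3.1.** (I) $x_k\to x^*$, where $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite.

(II) Near $x^*$, the mapping $F$ has Lipschitz continuous second derivatives.

(III) $\epsilon_kf_k=o(\|x_k-x^*\|)$.

**Remark 3.2.** Conditions (I) and (II) are those of [11]. In place of (III), that paper requires $\epsilon_k\le\rho_0^k(f_k-f(x^*))$ for some $\rho_0\in(0,1)$. This implies (III), since $f_k$ is bounded and $f_k-f(x^*)=O(\|x_k-x^*\|^2)$. If $F(x^*)=0$, then $f_k=O(\|x_k-x^*\|^2)$, and (III) holds with no further condition on $\epsilon_k$.

From now on $\psi$, $a_k$ and $b_k$ are formed with $H=\nabla^2f(x^*)$. Put $u_k=x_k-x^*$ and $e_k=\|u_k\|$. Since $\epsilon_kf_k>0$, condition (III) gives $e_k>0$ for large $k$. By (II), both $J$ and $\nabla^2f$ are Lipschitz continuous near $x^*$. So Lemma 2.4 applies with $K$ a small closed ball about $x^*$, and with (III) it yields

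$$g_k=Hu_k+o(e_k). \tag{3.1}$$

We treat the two terms on the right of (2.7) in turn.

**Lemma 3.3.** *Under Assumption 3.1, $a_k\le e_k+e_{k+1}$ for all large $k$.*

*Proof.* Since $\|s_k\|\le e_k+e_{k+1}$, Lemma 2.4 gives

$$z_k=\int_0^1\nabla^2f(x_k+ts_k)s_k\,dt+O(\|s_k\|^2)=Hs_k+O\big((e_k+e_{k+1})\|s_k\|\big).$$

For large $k$ we thus have $z_k^Ts_k>0$, and so $y_k=z_k+\mu\|g_k\|s_k$. By (3.1), $\|g_k\|=O(e_k)$. Hence $\|y_k-Hs_k\|/\|s_k\|=O(e_k+e_{k+1})$, and Lemma 2.5(ii) gives $a_k=O((e_k+e_{k+1})^2)$. The claim follows because $e_k\to0$. □

**Lemma 3.4.** *Let Assumption 3.1 hold, and suppose that $b_k\to0$ along an infinite index set $T$. Then $\alpha_k=1$ for all large $k\in T$, and $e_{k+1}/e_k\to0$ along $T$.*

*Proof.* All limits are taken along $T$. By Lemma 2.5(ii), $g_k+Hd_k=o(\|d_k\|)$. With (3.1) this gives $u_k+d_k=o(e_k)+o(\|d_k\|)$. Since $\|d_k\|\le e_k+\|u_k+d_k\|$, it follows that

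$$x_k+d_k-x^*=u_k+d_k=o(e_k). \tag{3.2}$$

Taylor's formula at $x^*$, (3.1) and (3.2) now give

$$f(x_k+d_k)-f_k=-\tfrac12u_k^THu_k+o(e_k^2),\qquad g_k^Td_k=-u_k^THu_k+o(e_k^2).$$

As $\sigma<\frac12$ and $H$ is positive definite, $\alpha=1$ satisfies (2.4) for large $k\in T$. Then (3.2) says that $e_{k+1}=o(e_k)$. □

By Remark 3.2, the next theorem contains [11, Theorem 3.6].

**Theorem 3.5.** *Let $\{x_k\}$ be an infinite sequence produced by Algorithm 2.1, and let Assumption 3.1 hold. Then $\alpha_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof.* Fix $\theta\in(0,\frac12]$. It suffices to show that the set

$$S=\{k\mid e_{k+1}>\theta e_k\ \text{ or }\ \alpha_k\ne1\}$$

is finite. By Lemma 3.4, $b_k$ cannot tend to zero along an infinite subset of $S$. So there is $\delta>0$ such that $b_k\ge2\delta$ for all large $k\in S$.

Let $V_k=\psi(B_k)+3e_k$. By (2.7) and Lemma 3.3, for all large $k$,

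$$V_{k+1}-V_k\le4e_{k+1}-2e_k-b_k. \tag{3.3}$$

If $k\notin S$, then $e_{k+1}\le e_k/2$, and the right side of (3.3) is at most $-b_k\le0$. If $k\in S$ is large, the right side is at most $-\delta$, because $e_{k+1}\to0$. Thus the nonnegative sequence $V_k$ is eventually nonincreasing, and it drops by at least $\delta$ at every large $k\in S$. Hence $S$ is finite. □

**Remark 3.6.** The main intermediate results of the original proof, [11, Lemmas 3.3 and 3.5], now follow as consequences. The ratio test gives $\sum e_k<\infty$. Since $S$ is finite, (3.3) gives $V_{k+1}\le V_k-b_k$ for large $k$. So $\psi(B_k)$ is bounded, and therefore $B_k$ and $B_k^{-1}$ are bounded. Also $\sum b_k<\infty$, and Lemma 2.5(ii) yields the Dennis-Moré condition $\|(B_k-H)s_k\|/\|s_k\|\to0$.

## 4 Conclusions

Both convergence theorems for Algorithm 2.1 follow from Taylor's formula and the identity (2.7). Global convergence holds under the original Assumption 2.3. Superlinear convergence holds under Assumption 3.1, which relaxes the original condition on $\epsilon_k$. The main saving comes from inequality (3.3), which leads from convergence of the iterates directly to the superlinear rate. For nonzero residual problems, condition (III) still involves the unknown solution, as does its counterpart in [11]. We have not addressed how to enforce it by a computable choice of $\epsilon_k$.
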